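# A Short Proof of Practical Prescribed-Time Boresight Control Under Pointing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article gives a short, self-contained proof of the main closed-loop theorem for the boresight guidance and control scheme of Shao, Yang, Li, Zuo, Romero, and Hu. The control laws are unchanged. The inertia is known, the disturbance and its derivative are bounded, and the tracking error starts inside the "safe tube". The saturated gain of the scheme satisfies $0\le\dot\mu\le\mu^2/T$ at all times, so one explicit envelope bounds a weighted Lyapunov function on the whole time axis. Boundedness, tube invariance, and practical prescribed-time convergence follow together for all positive control gains. The proof needs no preliminary observer theorem, no stability lemma, and no splitting at the switching time. For separated forbidden cones whose influence regions exclude the goal, we also prove the guidance statements. This yields safe reorientation to any given accuracy, with suitable switching times, from almost every orientation outside the safety margins.

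**Index Terms**—Reduced attitude, practical prescribed-time stability, comparison principle, disturbance observer, pointing constraints.

## I. Introduction

Slewing a space telescope to a new target involves two requirements besides accuracy. The boresight must stay away from bright bodies, and the maneuver must finish by a deadline. Since roll about the boresight is immaterial, the problem is naturally posed on the sphere $\mathbb S^2$ [2]. Shao et al. [1] addressed it with an integrated boresight guidance and control (IBGC) scheme. An artificial potential function (APF) generates a safe reference, and a barrier controller with a prescribed-time disturbance observer (PTDO) keeps the boresight in a tube around it. Their main closed-loop result is [1, Theorem 4]. It states that all signals are bounded, that the tube is never left, and that the errors enter a small set by a prescribed time.

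Potential methods for obstacle avoidance have a long history. Koditschek and Rimon [3] obtained convergence from almost all initial points by making the undesired critical points unstable. Berkane and Dimarogonas [4] and Sawant and Tayebi [5] treated conic constraints on spheres. Yucelen et al. [6] and Shakouri and Assadian [7] turned asymptotic laws into laws with a deadline by rescaling time. Song et al. [8] achieved prescribed-time regulation by scaling the state with a gain that diverges at the deadline. Bounded gains, which give practical convergence, were used by Luo et al. [9] and Golestani et al. [10], among others.

A saturated gain is defined piecewise, and the stability analysis commonly follows its pieces [1], [10], [11]. The proof in [1], which is the only proof of that theorem known to us, first establishes a separate bound for the observer error. It then invokes a stability lemma. That lemma is proved by an integrating factor before the switching time, a second comparison after it, and a two-case argument joining the estimates. It also assumes a lower bound on the gains that the theorem does not state.

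This article shows that these steps can be omitted. The controller and its barrier energy are those of [1]. Weighting the driving subsystem of a cascade and comparing with a supersolution are standard devices [12], and measuring decay in powers of the gain goes back at least to [8]. The closest estimate to ours is in the proof of [11, Theorem 4]. It has the same two-term form, with our exponent $\gamma$ equal to one, but is derived for a first-order robot model, under a gain condition, and only before the switching time. The contributions are three-fold:

1. The main theorem of [1] is proved from one dissipation inequality and one envelope (Theorem 2). As in [1], the inertia is known, the disturbance and its derivative are bounded, and the error starts in the tube.
2. The same argument covers all positive gains. When the lemma of [1] applies, it also improves the residual bound on the Lyapunov function from $O(\delta)$ to $o(\delta)$, where $\delta$ is the relative gap between the switching time and the deadline.
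3. For completeness, the guidance results of [1] are proved under the same geometric assumptions (Theorem 1) and combined with the tracking result (Corollary 1). This includes convergence from almost every admissible orientation, which [1] announces without proof.

Section II describes the gain and the model. Section III contains the results, and the short proof is in Section III-B. Section IV evaluates the bounds in an example, and Section V concludes. The appendices concern guidance only.

## II. Preliminaries and Problem Formulation

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $[\boldsymbol x]_\times\boldsymbol y=\boldsymbol x\times\boldsymbol y$. The distance on the unit sphere is $\mathrm d(\boldsymbol x,\boldsymbol y)=\arccos(\boldsymbol x^\top\boldsymbol y)$, and "almost every" refers to area. The extreme eigenvalues of the inertia matrix are $\lambda_m\le\lambda_M$. Statement numbers quoted from [1] refer to its arXiv text.

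### B. The Saturated Gain

For $0<T^*<T$, let $\delta:=(T-T^*)/T$. The saturated prescribed-time adjustment (PPTA) function of [1] is

$$
\mu(t)=\begin{cases}
T/(T-t), & 0\le t\le T^*,\\[2pt]
\delta^{-1}\left[1+\dfrac2\pi\sin\dfrac{\pi(t-T^*)}{2\delta T}\right], & T^*\le t\le T,\\[6pt]
\delta^{-1}(1+2/\pi), & t\ge T.
\end{cases}
$$

**Property 1.** *The function $\mu$ is bounded and $C^1$, with $\mu(0)=1$, $\mu(T^*)=1/\delta$, and*

$$
0\le\dot\mu\le\mu^2/T\qquad\text{for all }t\ge0. \tag{1}
$$

Indeed, the three pieces have derivatives $\mu^2/T$, $\ \frac{1}{\delta^2T}\cos\frac{\pi(t-T^*)}{2\delta T}$, and $0$. These agree at the junctions, and $\mu\ge1/\delta$ on the middle piece.

Following [1], an error system is *practically prescribed-time stable* (PPTS) if its state remains in a residual ball for all $t\ge T^*$. We also require the radius to tend to zero as $T^*\to T$, with the initial state and the constant gains fixed.

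### C. Problem Formulation

The attitude $\boldsymbol R\in SO(3)$ and body angular velocity $\boldsymbol\omega$ obey

$$
\dot{\boldsymbol R}=\boldsymbol R[\boldsymbol\omega]_\times,\qquad
\boldsymbol J\dot{\boldsymbol\omega}=(\boldsymbol J\boldsymbol\omega)\times\boldsymbol\omega+\boldsymbol u+\boldsymbol d, \tag{2}
$$

where $\boldsymbol J=\boldsymbol J^\top>0$ is known and $\boldsymbol u$ is the control torque. The boresight is $\boldsymbol x=\boldsymbol R\boldsymbol b$ for a fixed $\boldsymbol b\in\mathbb S^2$.

**Assumption 1.** The disturbance $\boldsymbol d$ is bounded and differentiable, with $\|\dot{\boldsymbol d}\|\le d_m$.

The goal is $\boldsymbol x^*\in\mathbb S^2$. The forbidden cones are $\{\mathrm d(\cdot,\boldsymbol f_i)\le\theta_i\}$ for $i=0,\dots,m$, with $\theta_i\in(0,\pi/2)$. The cone with index $0$ is virtual and has $\boldsymbol f_0=-\boldsymbol x^*$. The complement of their union is the free space $\mathcal F$.

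**Assumption 2.** There are $0<\epsilon<\epsilon^*\le\iota<\pi/2$ such that $\mathrm d(\boldsymbol f_i,\boldsymbol f_j)>\theta_i+\theta_j+2\iota$ for $i\ne j$, and $\boldsymbol x^*$ lies in none of the influence regions $\mathcal I_i:=\{\mathrm d(\cdot,\boldsymbol f_i)\le\theta_i+\epsilon^*\}$.

These are the standing assumptions of [1]. They make the regions $\mathcal I_i$ disjoint. The free space with safety margin is

$$
\mathcal F_\epsilon:=\{\boldsymbol x\in\mathbb S^2:\ \mathrm d(\boldsymbol x,\boldsymbol f_i)>\theta_i+\epsilon\ \text{ for all }i\}.
$$

**Problem 1.** Show that the IBGC scheme, started in $\mathcal F_\epsilon$, keeps $\boldsymbol x$ in $\mathcal F$ with bounded signals and, for almost every initial orientation, brings it close to $\boldsymbol x^*$ by a prescribed time.

## III. Main Results

The guidance law uses a PPTA function $\mu_g$ with parameters $T_g,T_g^*,\delta_g$. The controller uses another, $\mu_c$, with parameters $T_c,T_c^*,\delta_c$. The tracking proof can be read independently of the guidance analysis.

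### A. Prescribed-Time Boresight Guidance

Let $k_a,k_r>0$, $\underline w_i=\cos(\theta_i+\epsilon^*)$, and $\overline w_i=\cos(\theta_i+\epsilon)$. The APF of [1] is

$$
U(\boldsymbol x)=k_a(1-\boldsymbol x^\top\boldsymbol x^*)+k_r\sum_{i=0}^m\phi_i(\boldsymbol x^\top\boldsymbol f_i),
$$

where $\phi_i(w)=0$ for $w\le\underline w_i$ and

$$
\phi_i(w)=(w-\underline w_i)^2\ln\frac{\overline w_i-\underline w_i}{\overline w_i-w}\qquad\text{for }\underline w_i\le w<\overline w_i.
$$

Each $\phi_i$ is $C^2$ and nondecreasing, and both $\phi_i$ and $\phi_i'$ tend to $+\infty$ at $\overline w_i$. The reference is generated by

$$
\dot{\boldsymbol x}_r=\boldsymbol\Omega_r\times\boldsymbol x_r,\qquad
\boldsymbol\Omega_r=\mu_g(t)\,\nabla U(\boldsymbol x_r)\times\boldsymbol x_r. \tag{3}
$$

Let $\bar{\boldsymbol x}(s)$ be the baseline solution, obtained from the same initial point by replacing $\mu_g$ with $1$.

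**Theorem 1** (cf. [1, Theorems 1 and 2]). *Let Assumption 2 hold and let $\boldsymbol x_r(0)\in\mathcal F_\epsilon$. Then:*

1. *Both $\bar{\boldsymbol x}$ and $\boldsymbol x_r$ remain in $\mathcal F_\epsilon$ for all time, and $\boldsymbol\Omega_r,\dot{\boldsymbol\Omega}_r$ are continuous and bounded.*
2. *The critical points of $U$ on $\mathcal F_\epsilon$ are $\boldsymbol x^*$ and one point $\boldsymbol c_i\in\mathcal I_i$ for each $i=1,\dots,m$. Both solutions converge to one of these points, $\boldsymbol x_\infty$, and*
$$\sup_{t\ge T_g^*}\mathrm d(\boldsymbol x_r(t),\boldsymbol x_\infty)\to0\qquad\text{as }T_g^*\to T_g.$$
3. *For almost every $\boldsymbol x_r(0)\in\mathcal F_\epsilon$, the limit is $\boldsymbol x^*$.*

*Proof.* The baseline equation is the gradient flow $\bar{\boldsymbol x}'=-(\boldsymbol I_3-\bar{\boldsymbol x}\bar{\boldsymbol x}^\top)\nabla U$, along which $dU/ds=-\|\bar{\boldsymbol x}'\|^2$. Sublevel sets of $U$ are compact in $\mathcal F_\epsilon$. Hence $\bar{\boldsymbol x}$ stays in one of them for all $s\ge0$ and, by LaSalle's principle [12], approaches the critical set. Appendix A identifies this set. It is finite, so $\bar{\boldsymbol x}$ converges to one of its points.

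As in [6], [7], and [13, Remark 5], the gain only changes the clock:

$$
\boldsymbol x_r(t)=\bar{\boldsymbol x}\Big(\int_0^t\mu_g\Big),\qquad
\int_0^t\mu_g\ge T_g\ln\frac1{\delta_g}\quad\text{for }t\ge T_g^*.
$$

Since $\mu_g\ge1$, this proves 2). It also proves 1), because $U$ is $C^2$ and $\mu_g,\dot\mu_g$ are continuous and bounded. Statement 3) is proved in Appendix B. ∎

### B. Prescribed-Time Boresight Tracking Control

Write $\mu=\mu_c$ and $T=T_c$, and fix a tube size $\rho\in(0,2)$ and gains $c_1,c_2,c_3>0$. The choice in [1] is $\rho=1-\cos\epsilon$. For a reference on $\mathbb S^2$ with $\dot{\boldsymbol x}_r=\boldsymbol\Omega_r\times\boldsymbol x_r$, define

$$
\begin{gathered}
\boldsymbol\sigma=\boldsymbol R^\top\boldsymbol x_r,\qquad
\sigma_e=1-\boldsymbol\sigma^\top\boldsymbol b,\qquad
\xi=\sigma_e/\rho,\qquad
\boldsymbol e=\boldsymbol\sigma\times\boldsymbol b,\\
\boldsymbol\omega_e=\boldsymbol\omega-\boldsymbol R^\top\boldsymbol\Omega_r,\qquad
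\boldsymbol\omega_c=-c_2\mu\boldsymbol e,\qquad
\boldsymbol z=\boldsymbol\omega_e-\boldsymbol\omega_c.
\end{gathered}
$$

The safe tube is $\sigma_e<\rho$, that is, $\xi<1$. From (2),

$$
\dot{\boldsymbol\sigma}=\boldsymbol\sigma\times\boldsymbol\omega_e,\qquad
\dot\sigma_e=\boldsymbol e^\top\boldsymbol\omega_e,\qquad
\boldsymbol J\dot{\boldsymbol\omega}_e=\boldsymbol H+\boldsymbol u+\boldsymbol d,
$$

where $\boldsymbol H=(\boldsymbol J\boldsymbol\omega)\times\boldsymbol\omega+\boldsymbol J(\boldsymbol\omega\times\boldsymbol R^\top\boldsymbol\Omega_r-\boldsymbol R^\top\dot{\boldsymbol\Omega}_r)$. The PTDO and controller of [1] are

$$
\hat{\boldsymbol d}=\boldsymbol p+c_1\mu\boldsymbol J\boldsymbol\omega_e,\qquad
\dot{\boldsymbol p}=-c_1\mu(\hat{\boldsymbol d}+\boldsymbol H+\boldsymbol u)-c_1\dot\mu\boldsymbol J\boldsymbol\omega_e, \tag{4}
$$

$$
\boldsymbol u=-c_3\mu\boldsymbol z+\boldsymbol J\dot{\boldsymbol\omega}_c-\boldsymbol H-\hat{\boldsymbol d}-\frac{\boldsymbol e}{\rho(1-\xi)}, \tag{5}
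$$

in which $\dot{\boldsymbol\omega}_c=-c_2\dot\mu\boldsymbol e-c_2\mu(\boldsymbol\sigma\times\boldsymbol\omega_e)\times\boldsymbol b$. Put $\tilde{\boldsymbol d}=\boldsymbol d-\hat{\boldsymbol d}$. Since $\|\boldsymbol e\|^2=\sigma_e(2-\sigma_e)$, the error $\boldsymbol Z=(\xi,\boldsymbol z,\tilde{\boldsymbol d})$ satisfies

$$
\begin{aligned}
\dot\xi&=-c_2\mu(2-\sigma_e)\xi+\boldsymbol e^\top\boldsymbol z/\rho,\\
\boldsymbol J\dot{\boldsymbol z}&=-c_3\mu\boldsymbol z+\tilde{\boldsymbol d}-\frac{\boldsymbol e}{\rho(1-\xi)},\\
\dot{\tilde{\boldsymbol d}}&=-c_1\mu\tilde{\boldsymbol d}+\dot{\boldsymbol d}.
\end{aligned} \tag{6}
$$

We take the Lyapunov function of [1] and change the weight of its last term:

$$
V=\ln\frac1{1-\xi}+\frac12\boldsymbol z^\top\boldsymbol J\boldsymbol z+\frac{\|\tilde{\boldsymbol d}\|^2}{c_1c_3}.
$$

In the tube, $\xi^2\le\xi\le\ln\frac1{1-\xi}$, so $\|\boldsymbol Z\|^2\le KV$ with $K=\max\{1,2/\lambda_m,c_1c_3\}$. Finally, set

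$$
\alpha=\min\Big\{c_1,\ c_2(2-\rho),\ \frac{c_3}{\lambda_M}\Big\},\qquad
\beta=\frac{2d_m^2}{c_1^2c_3},\qquad
B=\frac{\beta T}{\alpha T-\gamma},
$$

where $\gamma$ is any number in $(0,2]$ with $\gamma<\alpha T$. Such a number always exists, and it does not enter the controller.

**Theorem 2** ([1, Theorem 4], with an explicit residual). *Let Assumption 1 hold, and let $\boldsymbol\Omega_r,\dot{\boldsymbol\Omega}_r$ be continuous and bounded. For all $c_1,c_2,c_3>0$ and every initial state with $\sigma_e(0)<\rho$, the solution of (2), (4), (5) exists for all $t\ge0$, and:*

1. *Every signal of the closed loop is bounded.*
2. *The tube constraint $\sigma_e(t)<\rho$ holds for all $t\ge0$.*
3. *The error system is PPTS, with*
$$
\|\boldsymbol Z(t)\|^2/K\ \le\ V(t)\ \le\ V(0)\,\delta_c^{\alpha T}+B\,\delta_c^{\gamma}\qquad\text{for all }t\ge T_c^*. \tag{7}
$$

The hypotheses hold in the setting of [1]. There the reference is (3), which is covered by statement 1) of Theorem 1, and $\boldsymbol x_r(0)=\boldsymbol x(0)$ gives $\sigma_e(0)=0$.

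*Proof.* On $\{\xi<1\}$ the closed-loop vector field is continuous and is smooth in $(\boldsymbol R,\boldsymbol\omega,\boldsymbol p)$. Consider the maximal solution in this set. Along (6) the two terms containing $\boldsymbol e^\top\boldsymbol z$ cancel, leaving

$$
\dot V=-\mu\Big[\frac{c_2(2-\sigma_e)\xi}{1-\xi}+c_3\|\boldsymbol z\|^2+\frac2{c_3}\|\tilde{\boldsymbol d}\|^2\Big]+\boldsymbol z^\top\tilde{\boldsymbol d}+\frac{2\tilde{\boldsymbol d}^\top\dot{\boldsymbol d}}{c_1c_3}.
$$

Young's inequality and $\mu\ge1$ give

$$
\boldsymbol z^\top\tilde{\boldsymbol d}\le\frac{c_3\mu}2\|\boldsymbol z\|^2+\frac{\mu}{2c_3}\|\tilde{\boldsymbol d}\|^2,\qquad
\frac{2\tilde{\boldsymbol d}^\top\dot{\boldsymbol d}}{c_1c_3}\le\frac{\mu}{2c_3}\|\tilde{\boldsymbol d}\|^2+\frac\beta\mu.
$$

Using $\sigma_e<\rho$ and $\frac{\xi}{1-\xi}\ge\ln\frac1{1-\xi}$, we obtain

$$
\dot V\le-\alpha\mu V+\beta/\mu. \tag{8}
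$$

The envelope $\bar V:=V(0)\mu^{-\alpha T}+B\mu^{-\gamma}$ satisfies the opposite inequality. Indeed, by (1) and $\gamma\le2$,

$$
\dot{\bar V}\ge-\mu\Big[\alpha V(0)\mu^{-\alpha T}+\frac\gamma TB\mu^{-\gamma}\Big]
=-\alpha\mu\bar V+\beta\mu^{1-\gamma}\ge-\alpha\mu\bar V+\beta/\mu.
$$

Thus $V-\bar V$ starts nonpositive and has negative derivative wherever it is positive. It therefore never becomes positive:

$$
V(t)\le\bar V(t)\le V(0)+B. \tag{9}
$$

All three statements follow from (9). It bounds $\boldsymbol z$, $\tilde{\boldsymbol d}$, and $1/(1-\xi)$. The defining formulas then bound, in turn, $\boldsymbol\omega_c$, $\boldsymbol\omega_e$, $\boldsymbol\omega$, $\hat{\boldsymbol d}$, $\boldsymbol p$, $\boldsymbol H$, $\dot{\boldsymbol\omega}_c$, and $\boldsymbol u$. The solution can neither blow up nor approach $\xi=1$, so it is global and 1) and 2) hold. For $t\ge T_c^*$ we have $\mu\ge1/\delta_c$, and (9) gives (7). ∎

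**Remark 1.** Two changes shorten the proof. The weight $1/(c_1c_3)$ lets the observer's own dissipation absorb $\boldsymbol z^\top\tilde{\boldsymbol d}$, so no prior bound on $\tilde{\boldsymbol d}$ is needed. Inequality (1) says that saturation can only slow the descent of $\bar V$, so the envelope remains valid through both junctions of $\mu$. These two facts replace Theorem 3, Lemma 1, and Appendix A of [1] in the proof. The factor $2-\rho$ in $\alpha$ corrects the factor $2+\rho$ printed there.

**Remark 2.** The observer result [1, Theorem 3] is now a by-product. Its convergence claim is contained in (7). Its bound $\|\tilde{\boldsymbol d}\|\le\max\{\|\tilde{\boldsymbol d}(0)\|,d_m/c_1\}$ follows from $\frac12\frac{d}{dt}\|\tilde{\boldsymbol d}\|^2\le\|\tilde{\boldsymbol d}\|(d_m-c_1\|\tilde{\boldsymbol d}\|)$. For a constant disturbance we may take $B=0$, and (9) then also gives Lyapunov stability of $\boldsymbol Z=\boldsymbol 0$.

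**Remark 3.** Lemma 1 of [1] assumes $\alpha T>1$ and, for $d_m>0$, gives a Lyapunov residual of order $\delta_c$. Under that assumption we may take $\gamma>1$, so (7) is $o(\delta_c)$. This compares orders, since the constants differ. If $\alpha T>2$, we may take $\gamma=2$, and this order cannot be improved. For $\boldsymbol d=d_m\sin(t)\,\boldsymbol b$, the last equation of (6) has steady amplitude $d_m/\sqrt{1+c_1^2\mu(T)^2}$, which is of order $\delta_c$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and apply (3)–(5) with $\boldsymbol x_r(0)=\boldsymbol x(0)\in\mathcal F_\epsilon$, $0<\rho\le1-\cos\epsilon$, and fixed $T_c\le T_g$. Then all signals are bounded and $\boldsymbol x(t)\in\mathcal F$ for all $t\ge0$. For almost every $\boldsymbol x(0)$ and every $\nu>0$,*

$$
\mathrm d(\boldsymbol x(t),\boldsymbol x^*)\le\nu\qquad\text{for all }t\ge T_g^*,
$$

*provided that $T_c^*\le T_g^*$ and that $\delta_c,\delta_g$ are small enough. The threshold depends on $\nu$, the system data, and the initial state.*

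*Proof.* We have $\sigma_e=1-\cos\mathrm d(\boldsymbol x,\boldsymbol x_r)$. Theorems 1 and 2 give boundedness, $\boldsymbol x_r\in\mathcal F_\epsilon$, and $\mathrm d(\boldsymbol x,\boldsymbol x_r)<\epsilon$. Hence $\boldsymbol x\in\mathcal F$ by the triangle inequality.

Since $\mu_c(0)=\mu_g(0)=1$, the value $V(0)$ does not depend on $\delta_c$ or $\delta_g$. For $t\ge T_g^*$, estimate (7) therefore gives $\mathrm d(\boldsymbol x,\boldsymbol x_r)\le\nu/2$ once $\delta_c$ is small. For almost every $\boldsymbol x(0)$, Theorem 1 gives $\mathrm d(\boldsymbol x_r,\boldsymbol x^*)\le\nu/2$ once $\delta_g$ is small. ∎

## IV. Illustrative Example

We evaluate the bounds for the spacecraft of [1, Section IV], where $c_1=c_2=c_3=0.2$, $T_c=15$, and $\rho<1$. Its inertia matrix has largest diagonal entry $20$ and largest absolute row sum $22.1$, so $20\le\lambda_M\le22.1$. Consequently $\alpha T_c=3/\lambda_M\le0.15$. The hypothesis $\alpha T_c>1$ of [1, Lemma 1] fails for these gains, whereas Theorem 2 applies, for instance with $\gamma=0.1$. The resulting bound decays slowly in $\delta_c$.

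For a direct comparison, raise $c_3$ to $10$. Then $c_1c_3=2$, so $V$ is exactly the Lyapunov function of [1], and $\alpha T_c=3$. Both analyses give the initial-condition term $V(0)\delta_c^3$. With $\gamma=2$, the disturbance term in (7) is $75d_m^2\delta_c^2$. The corresponding term in [1] is at least $28.125\,d_m^2(\delta_c-\delta_c^3)$. Table I lists rounded values of these two expressions.

**Table I.** Disturbance term of the residual bound, divided by $d_m^2$.

| $T_c^*$ | $\delta_c$ | Analysis of [1] | Theorem 2 |
|---|---|---|---|
| $14$ | $1/15$ | $1.87$ | $0.333$ |
| $14.9$ | $1/150$ | $0.187$ | $0.00333$ |

## V. Conclusions and Future Works

The closed-loop theorem of [1] follows from the dissipation inequality (8) and the gain inequality (1). One envelope gives boundedness, safety, and the residual estimate for every positive choice of gains. The tracking proof uses only Property 1, so it also covers any other saturation with that property. Like the original theorem, it assumes known inertia and imposes no torque limit. Removing these two restrictions is left for future work.

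## Appendix A

We determine the critical points of $U$. Outside the annuli

$$
\mathcal A_i=\{\theta_i+\epsilon<\mathrm d(\cdot,\boldsymbol f_i)<\theta_i+\epsilon^*\}
$$

we have $\nabla U=-k_a\boldsymbol x^*$. The only critical point there is $\boldsymbol x^*$, because $-\boldsymbol x^*\notin\mathcal F_\epsilon$.

On $\mathcal A_i$, use geodesic polar coordinates $(r,\varphi)$ about $\boldsymbol f_i$, with $\boldsymbol x^*$ at $(D,0)$. Then $0<r<D\le\pi$ and

$$
U=k_a(1-\cos D\cos r-\sin D\sin r\cos\varphi)+k_r\phi_i(\cos r). \tag{10}
$$

The derivative $\partial_\varphi U$ vanishes only if $D=\pi$, $\varphi=0$, or $\varphi=\pi$. In the first two cases $\partial_rU\le k_a\sin(r-D)<0$. A critical point thus has $i\ge1$ and $\varphi=\pi$, and the condition $\partial_rU=0$ becomes

$$
F:=k_r\phi_i'(\cos r)-k_a(\cos D+\sin D\cot r)=0. \tag{11}
$$

At the outer edge, $F=-k_a\sin(D+r)/\sin r<0$, since $\pi-D=\mathrm d(\boldsymbol f_i,\boldsymbol f_0)>r$. At the inner edge, $F\to+\infty$. Hence a root exists.

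Both terms compared in (11) increase as $r$ decreases, so uniqueness requires more than the monotonicity of $\phi_i'$ used in [1]. We show that $F$ is convex in $y=\cot r$. Put $w=\cos r$ and $q=(\overline w_i-\underline w_i)/(\overline w_i-w)\ge1$, both of which increase with $y$. Then $\phi_i''=q^2+2q-3+2\ln q$ and $dw/dy=(1-w^2)^{3/2}$, so

$$
\frac{d}{dy}\phi_i'(w)=\frac{q^2+2q-3+2\ln q}{q^{3/2}}\cdot\big[q(1-w^2)\big]^{3/2}.
$$

Both factors are nonnegative. The second increases because $1+w$ and $(1-w)/(\overline w_i-w)$ increase with $w$. The first increases because, by $\ln q\le q-1$, its derivative in $q$ is

$$
\frac{q^2-2q+13-6\ln q}{2q^{5/2}}\ge\frac{(q-4)^2+3}{2q^{5/2}}>0.
$$

The remaining term of $F$ is affine in $y$, so $F$ is convex. A convex function that is negative at the left endpoint of an interval has at most one zero in it. The unique root defines $\boldsymbol c_i$. ∎

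## Appendix B

We show that the initial points attracted to $\boldsymbol c_i$ form a null set. By (10), the baseline flow in $\mathcal A_i$ satisfies

$$
\varphi'=-\frac{\partial_\varphi U}{\sin^2r},\qquad
(\cos\varphi)'=\frac{k_a\sin D}{\sin r}\sin^2\varphi\ge0.
$$

A trajectory converging to $\boldsymbol c_i$ eventually stays in $\mathcal A_i$. From then on, $\cos\varphi$ is nondecreasing and tends to $-1$, so it equals $-1$. The trajectory therefore lies on the meridian $\varphi=\pi$ at some integer time $n$.

The vector field is $C^1$, so its time-$n$ map is a $C^1$ diffeomorphism onto an open set. The preimage of a meridian under this map has zero area. Taking the countable union over $n$ and $i$ proves statement 3) of Theorem 1. ∎
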